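# Viscosity type algorithm for selecting the best nonlinear reconstruction from one noisy signal, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reconstruction schemes are usually ranked by their distance to a clean signal, which is not available in practice. We show that a viscosity iteration finds a nearly best reconstruction from the noisy signal alone. Suppose that the noise is Gaussian with known covariance of norm $\sigma^2$, and that $M\ge2$ arbitrary $\Lambda$-Lipschitz reconstruction mappings are given, where $\Lambda\ge1$. Our randomized rule selects one of them. Its mean square error is at most any prescribed factor greater than one times that of the best choice in hindsight, plus $O(\Lambda\sigma^2\log M)$. The implied constant depends only on the prescribed factor. We prove that this remainder has the optimal order among dimension-free bounds, for all $\Lambda$ and $M$. We also prove that, unlike in the affine case, no dimension-free bound holds with factor one. As applications, we obtain stopping rules for fixed point denoising schemes, and a rule for choosing the parameter of an arbitrary resolvent on $\mathbb R^N$ with the optimal remainder $O(\sigma^2\log N)$.

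**Keywords:** viscosity algorithm; nonexpansive mapping; early stopping; oracle inequality; aggregation; signal denoising

**Mathematics Subject Classification:** 47H09, 47H05, 62G05, 62C20, 65J20

## 1. Introduction and preliminaries

Viscosity methods were designed to select a particular fixed point of a nonexpansive mapping $S$. They go back to Browder [1] and Halpern [2], and Moudafi [3] gave them the following form.

---
**Algorithm 1:** Algorithm from [3]

For a contraction $\phi$ and weights $\kappa_n\in(0,1)$, compute
$$g_{n+1}=\kappa_n\phi(g_n)+(1-\kappa_n)Sg_n .$$

---

Asghar and Abbas [4] combined this step with inertia and an adaptive step size to treat split null fixed point problems, and they tested the resulting method on signal denoising. Their Table 1 shows something that a convergence theorem does not capture. Three competing schemes settle at the error $4.7320$. The viscosity scheme starts out worst, reaches $4.6267$ at step 12, and then deteriorates. Thus the best reconstruction is an intermediate iterate, and the clean signal is needed to recognize it. Similar peaks are studied in [5], and stopping rules for particular schemes are given in [6, 7].

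This raises a general question. *Can a nearly best entry of such a table be found from the noisy signal alone, for arbitrary nonlinear schemes, and at what price?*

Throughout, we observe
$$y=s+\varepsilon\in\mathbb R^N,\qquad \varepsilon\sim\mathcal N(0,\Sigma),\qquad \sigma^2=\|\Sigma\|>0. \tag{1.1}$$
The covariance $\Sigma$ is known, and the signal $s$ is unknown and arbitrary. The noise is *white* if $\Sigma=\sigma^2I$. An *estimator* is a measurable function of $y$ and of independent auxiliary randomness. We write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$ and $t_+=\max\{t,0\}$.

Let $T_1,\dots,T_M:\mathbb R^N\to\mathbb R^N$ be reconstruction mappings. For example, $T_jy$ may be the $j$th iterate of a scheme run on $y$. Our benchmark is the error of the best choice in hindsight,
$$R=\Big(\mathbb E\min_{j}\|T_jy-s\|^2\Big)^{1/2}. \tag{1.2}$$

For affine mappings and white noise, the question is well understood. Kneip [8] treated ordered linear smoothers, and Leung and Barron [9] treated orthogonal projections. Dalalyan and Salmon [10] and Bellec [11] considered more general affine mappings. In particular, $M$ affine nonexpansive mappings can be combined so that the mean square error exceeds the smallest of their mean square errors by $O(\sigma^2\log M)$ [11].

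Less is known for nonlinear mappings. The bounds of Baraud, Giraud and Huet [12] apply to arbitrary estimators, but they involve the approximation of those estimators by prescribed linear subspaces. Cross-validation attains nearly optimal rates for several specific denoisers [13]. The standard general rule uses Stein's unbiased risk estimate.

---
**Algorithm 2:** Selection based on [14], for white noise

Choose $j$ to minimize $\|y-T_jy\|^2+2\sigma^2\operatorname{div}T_j(y)$.

---

Bellec and Zhang [15] analyzed this rule for Lipschitz mappings. Their bound on the error contains a term which in general has order $\sigma(NM)^{1/4}$. They also showed that the rule can lose an amount of order $\sigma N^{1/4}$ for just two nonexpansive mappings.

Another approach splits the observation by adding noise. It appears in Nemirovski's work on aggregation [16] and, more recently, in [17, 18].

---
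**Algorithm 3:** Noise splitting, as in [16–18]

Take $\theta\in(0,1)$ and $\alpha=\sqrt{1-\theta^2}/\theta$. Draw $z\sim\mathcal N(0,\Sigma)$ independently of $y$, and put
$$u=y+\alpha z,\qquad v=y-z/\alpha .$$

---

The vectors $u$ and $v$ are jointly Gaussian and uncorrelated, hence independent, with
$$u\sim\mathcal N(s,\Sigma/\theta^2),\qquad v\sim\mathcal N\big(s,\Sigma/(1-\theta^2)\big). \tag{1.3}$$
One can therefore reconstruct from $u$ and validate on $v$. This, however, tests the mappings at the wrong noise level, and the difference can be large. Take white noise, $s=0$ and the nonexpansive mapping $Ty=(1-\sigma\sqrt N/\|y\|)_+\,y$. Then $\mathbb E\|Ty\|^2\le\sigma^2$, whereas $\|Tu\|$ is close to $(\theta^{-1}-1)\sigma\sqrt N$.

We remove this obstacle with a viscosity step. The vector
$$y'=\theta u+(1-\theta)s \tag{1.4}$$
has exactly the law of $y$, but it cannot be observed. Replacing $s$ in (1.4) by its own reconstruction gives the equation $g=\theta u+(1-\theta)Tg$. This is Browder's implicit viscosity equation with anchor $u$. We show that $Tg$ has almost the same error as $Ty'$, for every realization of the noise and in every dimension.

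When $T$ is a resolvent, this equation amounts to the classical resolvent identity. Related rescalings appear in the analysis of proximal denoising [19] and of linear plug-and-play denoisers [20]. To our knowledge, its use for selecting among general nonlinear mappings is new, as are the upper and lower bounds below.

We need three standard lemmas.

**Lemma 1.1.** [21] *If $\xi$ is a standard Gaussian vector and $\Psi$ is a real $\nu$-Lipschitz function, then $\operatorname{Var}\Psi(\xi)\le\nu^2$ and*
$$\mathbb P\big(\Psi(\xi)-\mathbb E\Psi(\xi)>t\big)\le e^{-t^2/(2\nu^2)},\qquad t>0 .$$

**Lemma 1.2.** *If $\mathbb P(X_j>t)\le e^{-t^2/(2\nu^2)}$ for all $t>0$ and $j\le M$, then $\mathbb E\max_j(X_j)_+^2\le2\nu^2\log(eM)$.*

*Proof.* The expectation is at most $\int_0^\infty\min\{1,Me^{-t/(2\nu^2)}\}\,dt=2\nu^2\log(eM)$. $\square$

The third lemma concerns candidates that do not depend on the observation. Part (ii) is the exponential weights bound of [9, 22].

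**Lemma 1.3.** *Let $x_1,\dots,x_M$ be fixed vectors, and let $v\sim\mathcal N(s,\Sigma')$ with $\|\Sigma'\|\le\tau^2$.*

*(i) If $\hat\jmath$ minimizes $\|v-x_j\|$, then $\|x_{\hat\jmath}-s\|\le\min_j\|x_j-s\|+2V$, where $V\ge0$ and $\mathbb EV^2\le2\tau^2\log(eM)$.*

*(ii) Let $\hat x=\sum_jw_jx_j$, where the weights $w_j$ sum to one and are proportional to $\exp(-\|v-x_j\|^2/(4\tau^2))$. Then $\mathbb E\|\hat x-s\|^2\le\min_j\|x_j-s\|^2+4\tau^2\log M$.*

*Proof.* Put $r_j=\|x_j-s\|$, and let $k$ minimize $r_j$.

(i) Let $V$ be the largest of $0$ and the numbers $\langle v-s,x_j-x_k\rangle/\|x_j-x_k\|$ with $x_j\ne x_k$. Then
$$r_{\hat\jmath}^2-r_k^2\le2\langle v-s,x_{\hat\jmath}-x_k\rangle\le2V(r_{\hat\jmath}+r_k),$$
and Lemma 1.2 bounds $\mathbb EV^2$.

(ii) Put $\Gamma=\sum_jw_j(x_j-\hat x)(x_j-\hat x)^{\top}$. Then
$$\|\hat x-s\|^2=\sum_jw_j\|x_j-v\|^2-\|v-s\|^2+2\langle v-s,\hat x-s\rangle-\operatorname{tr}\Gamma .$$
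The Jacobian of $v\mapsto\hat x$ is $\Gamma/(2\tau^2)$. Gaussian integration by parts therefore gives $2\mathbb E\langle v-s,\hat x-s\rangle\le\mathbb E\operatorname{tr}\Gamma$. Next,
$$\|x_j-v\|^2=\|x_k-v\|^2+4\tau^2\log(w_k/w_j).$$
Since the entropy of the weights is at most $\log M$, the first sum is at most $\|x_k-v\|^2+4\tau^2\log M$. Taking expectations completes the proof. $\square$

Section 2 proves the main bound. Section 3 treats a continuous regularization parameter, and Section 4 gives the lower bounds. Section 5 returns to the schemes of [4].

## 2. Error analysis

We work under the following conditions.

**Assumption 2.1.** The observation satisfies (1.1). The mappings $T_1,\dots,T_M$ are $\Lambda$-Lipschitz for a known $\Lambda\ge1$. They are fixed before $y$ is observed.

The proposed method is as follows.

---
**Algorithm 4:** Viscosity algorithm for selecting a reconstruction

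Take $\eta\in(0,1/4]$ and set
$$\theta=1-\frac{\eta}{\Lambda},\qquad \tau^2=\frac{\sigma^2}{1-\theta^2},\qquad q=\left\lceil\frac{\log(2\sqrt N)}{\log(1/\eta)}\right\rceil .$$
Generate $u$ and $v$ by Algorithm 3. For each $j$, start from $g_{j,1}=u$ and compute
$$g_{j,n+1}=\theta u+(1-\theta)T_jg_{j,n}\quad(1\le n<q),\qquad x_j=T_jg_{j,q}. \tag{2.1}$$

*Selection:* let $\hat\jmath$ be the first minimizer of $\|v-x_j\|$, and return $T_{\hat\jmath}\,y$.

*Averaging:* alternatively, return the average $\hat x$ of the $x_j$ with the weights of Lemma 1.3(ii).

---

**Remark 2.1.** Step (2.1) uses $q=O(\log(2N))$ evaluations of each mapping and no derivatives. The selected output is one of the original reconstructions, computed from the original data.

**Theorem 2.1.** *Under Assumption 2.1, the outputs of Algorithm 4 satisfy, for every $s\in\mathbb R^N$,*
$$\big(\mathbb E\|T_{\hat\jmath}\,y-s\|^2\big)^{1/2}\le\frac{R}{1-2\eta}+6\sigma\sqrt{\frac{\Lambda\log(eM)}{\eta}} \tag{2.2}$$
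*and*
$$\mathbb E\|\hat x-s\|^2\le\frac{R^2}{(1-\eta)^3}+\frac{3\Lambda\sigma^2\log(eM)}{\eta}. \tag{2.3}$$

The proof rests on two lemmas, which compare the three errors
$$r_j=\|x_j-s\|,\qquad a_j=\|T_jy'-s\|,\qquad b_j=\|T_jy-s\| .$$
Here $y'$ is given by (1.4). Since $y'$ has the law of $y$, we have $\|\min_ja_j\|_{L^2}=R$.

**Lemma 2.1.** *Put $W=\eta^q\|u-s\|$. Then $\|W\|_{L^2}\le\sigma$, and for every $j$,*
$$\frac{1-2\eta}{1-\eta}\,a_j-W\le r_j\le\frac{a_j}{1-\eta}+W. \tag{2.4}$$

*Proof.* Fix $j$. Write $h_0=u$ and $h_n=T_jg_{j,n}$ for $1\le n\le q$. For $0\le n<q$ we have $g_{j,n+1}=\theta u+(1-\theta)h_n$, and hence
$$g_{j,n+1}-y'=(1-\theta)(h_n-s).$$
Since $\Lambda(1-\theta)=\eta$, it follows that
$$\|h_{n+1}-T_jy'\|\le\eta\|h_n-s\|. \tag{2.5}$$
Thus $\|h_{n+1}-s\|\le a_j+\eta\|h_n-s\|$, and induction gives
$$\|h_n-s\|\le\frac{a_j}{1-\eta}+\eta^n\|u-s\| .$$
Applying (2.5) with $n=q-1$, we obtain
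$$|r_j-a_j|\le\|x_j-T_jy'\|\le\frac{\eta}{1-\eta}\,a_j+W,$$
which is (2.4). Finally, $\|W\|_{L^2}\le\eta^q\sigma\sqrt N/\theta\le\sigma/(2\theta)\le\sigma$. $\square$

The next lemma passes from $y'$ back to the actual data. It uses the strong correlation between $y$ and $y'$ to obtain a bound of order $\Lambda$, where separate concentration bounds for $a_j$ and $b_j$ would give $\Lambda^2$.

**Lemma 2.2.** *The variable $D=\max_j(b_j-a_j)_+$ satisfies $\mathbb ED^2\le4\eta\Lambda\sigma^2\log(eM)$.*

*Proof.* We may write $y=s+\Sigma^{1/2}\xi$ and $y'=s+\Sigma^{1/2}\xi'$, where $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\theta I$. Put
$$U=\frac{\xi+\xi'}2,\qquad \frac{\xi-\xi'}2=\gamma G,\qquad \gamma^2=\frac{1-\theta}2 .$$
Then $G$ is a standard Gaussian vector independent of $U$. The function $\Psi_j(x)=\|T_j(s+\Sigma^{1/2}x)-s\|$ is $\Lambda\sigma$-Lipschitz, and
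$$b_j-a_j=\Psi_j(U+\gamma G)-\Psi_j(U-\gamma G).$$
For fixed $U$, this is an odd function of $G$, so its conditional mean is zero. Its Lipschitz constant is at most $2\gamma\Lambda\sigma=\sigma\sqrt{2\eta\Lambda}$. Lemmas 1.1 and 1.2 now give the claim. $\square$

*Proof of Theorem 2.1.* The vectors $x_j$ are functions of $u$, and $v$ is independent of $u$. We may therefore apply Lemma 1.3 conditionally on $u$. Note that
$$\tau^2=\frac{\sigma^2}{(1-\theta)(1+\theta)}\le\frac{4\Lambda\sigma^2}{7\eta}. \tag{2.6}$$

Lemma 1.3(i) and the upper bound in (2.4) give
$$r_{\hat\jmath}\le\frac{\min_ja_j}{1-\eta}+W+2V .$$
Using the lower bound in (2.4) and $(1-\eta)/(1-2\eta)\le3/2$, we get
$$b_{\hat\jmath}\le a_{\hat\jmath}+D\le\frac{\min_ja_j}{1-2\eta}+3W+3V+D .$$
Put $\omega=\sigma\sqrt{\Lambda\log(eM)/\eta}$. The lemmas and (2.6) show that
$$\|W\|_{L^2}\le\omega/2,\qquad\|V\|_{L^2}\le\sqrt{8/7}\,\omega,\qquad\|D\|_{L^2}\le\omega/2 .$$
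Minkowski's inequality yields (2.2).

For the average, Lemma 1.3(ii) and (2.4) give
$$\mathbb E\|\hat x-s\|^2\le\Big(\frac R{1-\eta}+\sigma\Big)^2+4\tau^2\log M\le\frac{R^2}{(1-\eta)^3}+\frac{\sigma^2}{\eta}+4\tau^2\log M .$$
Together with (2.6), this proves (2.3). $\square$

## 3. Applications

We now adapt the method to choose a regularization parameter from the whole half-line. No grid or range of parameters has to be prescribed.

### 3.1. Split inclusion problem with noisy data

Let $L:\mathbb R^d\to\mathbb R^N$ be linear, and let $P$ be a monotone, possibly multivalued, operator on $\mathbb R^d$. Consider
$$0\in L^*(Lg-y)+\chi Pg,\qquad\chi>0. \tag{3.1}$$
For $P=P_1+I-S$, with $P_1$ monotone and $S$ nonexpansive, this is a penalized form of the split null fixed point problem $0\in P_1g$, $Sg=g$, $Lg=s$, in which $s$ is observed with noise.

Assume that (3.1) is solvable for every $y$ and every $\chi>0$. The operator $B$ with graph $\{(Lg,p):L^*p\in Pg\}$ is monotone. Solvability means that $I+\chi B$ is onto, so $B$ is maximal monotone. Every solution of (3.1) satisfies
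$$Lg=J_\chi y,\qquad J_\chi=(I+\chi B)^{-1}.$$
To control the error $\|Lg-s\|$, it therefore suffices to treat the resolvents of an arbitrary maximal monotone operator $B$ on $\mathbb R^N$.

Let $J_0$ be the projection onto the closure of the domain of $B$. The mappings $J_\chi$ and $I-J_\chi$ are nonexpansive, and $\chi\mapsto J_\chi y$ is continuous on $[0,\infty)$; see [23]. Put $\rho_\chi(y)=\|y-J_\chi y\|$. We also use the standard inequality
$$\|J_\chi y-J_{\chi'}y\|^2\le\rho_{\chi'}(y)^2-\rho_\chi(y)^2,\qquad0\le\chi\le\chi'. \tag{3.2}$$
To check it for $0<\chi<\chi'$, put $p=y-J_\chi y$ and $p'=y-J_{\chi'}y$. Monotonicity gives $\langle p/\chi-p'/\chi',p'-p\rangle\ge0$, that is,
$$(\chi'+\chi)\|p'-p\|^2\le(\chi'-\chi)\big(\|p'\|^2-\|p\|^2\big).$$
This implies (3.2), and the case $\chi=0$ follows by continuity.

---
**Algorithm 5:** Algorithm for choosing the resolvent parameter

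Take $\eta\in(0,1/4]$, $\theta=1-\eta$ and $K=\lceil N/\eta\rceil^2$. Generate $u$ and $v$ by Algorithm 3.

For each integer $0\le k<K$ for which the equation
$$\rho_\chi(u)^2=\rho_0(u)^2+k\sigma^2$$
has a solution $\chi\ge0$, let $\chi_k$ be the least one.

Let $\hat k$ be the first minimizer of $\|v-J_{\chi_k}u\|$, and return $\hat\chi=\theta\chi_{\hat k}$.

---

**Theorem 3.1.** *There is an absolute constant $C$ such that, under (1.1), for every maximal monotone $B$ and every $s\in\mathbb R^N$,*
$$\big(\mathbb E\|J_{\hat\chi}y-s\|^2\big)^{1/2}\le(1+7\eta)\Big(\mathbb E\inf_{\chi\ge0}\|J_\chi y-s\|^2\Big)^{1/2}+C\sigma\sqrt{\frac{\log(N/\eta)}{\eta}} .$$

*Proof.* Below, $C$ denotes absolute constants. Put
$$r_\chi=\|J_{\chi/\theta}u-s\|,\qquad a_\chi=\|J_\chi y'-s\|,\qquad b_\chi=\|J_\chi y-s\| .$$

*Step 1: the viscosity equation.* For $\chi>0$, the point $x=J_{\chi/\theta}u$ satisfies $\theta(u-x)\in\chi Bx$. Hence $x=J_\chi(\theta u+(1-\theta)x)$, and by continuity this also holds for $\chi=0$. As in (2.5), $\|x-J_\chi y'\|\le\eta\|x-s\|$. Therefore
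$$(1-\eta)r_\chi\le a_\chi\le(1+\eta)r_\chi. \tag{3.3}$$

*Step 2: the chosen points represent the whole path.* Put $t=\|u-s\|$, and consider any $x=J_\chi u$, with $r=\|x-s\|$. If $\rho_\chi(u)^2<\rho_0(u)^2+K\sigma^2$, then continuity and (3.2) show that $x$ lies within $\sigma$ of some $J_{\chi_k}u$.

Otherwise $\rho_\chi(u)\ge N\sigma/\eta$. Since $\rho_0(u)\le\rho_\chi(u)\le r+t$, we then have $\eta r\ge N\sigma-t$ and
$$\|J_0u-s\|\le r+2t\le(1+\eta)r+3t-N\sigma\le(1+\eta)r+\frac{3t^2}{N\sigma}.$$
Note that $\chi_0=0$.

Put $W=\sigma+3t^2/(N\sigma)$. Since $\mathbb Et^4\le3N^2\sigma^4/\theta^4$, we have $\|W\|_{L^2}\le C\sigma$. The two cases and Lemma 1.3(i), applied conditionally on $u$, give
$$r_{\hat\chi}\le(1+\eta)\inf_\chi r_\chi+W+2V,\qquad \mathbb EV^2\le\frac{2\sigma^2\log(eK)}{\eta}. \tag{3.4}$$

*Step 3: return to the original data.* We claim that there is a random variable $D\ge0$ with
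$$b_\chi\le(1+\eta)a_\chi+D\ \text{ for all }\chi\ge0,\qquad\|D\|_{L^2}\le C\sigma\sqrt{\log(N/\eta)}. \tag{3.5}$$
The function $m(\chi)=\mathbb E\rho_\chi(y)^2$ is finite, continuous and nondecreasing. With $K'=\lceil5N/\eta\rceil$, divide $[0,\infty)$ into the deterministic intervals
$$I_k=\{k\sigma^2\le m<(k+1)\sigma^2\}\quad(0\le k<K'),\qquad I_{K'}=\{m\ge K'\sigma^2\},$$
and discard the empty ones.

For $k<K'$, let $D_k=\sup_{\chi\in I_k}(b_\chi-a_\chi)$. By (3.2) and monotone convergence, the diameter of $\{J_\chi y:\chi\in I_k\}$ has second moment at most $\sigma^2$. The same holds for $y'$. Since $\mathbb Eb_\chi=\mathbb Ea_\chi$ for each fixed $\chi$, it follows that $\mathbb ED_k\le2\sigma$.

If $I_{K'}$ is nonempty, let $\chi_*$ be its least element and put
$$D_{K'}=\|y-y'\|+\eta\|y'-s\|-\eta\rho_{\chi_*}(y').$$
For $\chi\ge\chi_*$ we have $b_\chi\le a_\chi+\|y-y'\|$ and $a_\chi\ge\rho_{\chi_*}(y')-\|y'-s\|$. Hence $b_\chi-(1+\eta)a_\chi\le D_{K'}$. The variance bound in Lemma 1.1 gives $\mathbb E\rho_{\chi_*}(y')\ge\sigma\sqrt{K'-1}\ge2\sigma\sqrt{N/\eta}$. Consequently,
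$$\mathbb ED_{K'}\le\sigma\sqrt{\eta N}\,\big(\sqrt2+\sqrt\eta-2\big)\le0 .$$

Each $D_k$, $k\le K'$, is a $2\sigma$-Lipschitz function of the standard Gaussian vector that generates $(\varepsilon,z)$. Lemmas 1.1 and 1.2 thus prove (3.5) with $D=\max_k(D_k)_+$.

*Step 4: conclusion.* Combining (3.3)–(3.5), we obtain
$$b_{\hat\chi}\le\frac{(1+\eta)^3}{1-\eta}\inf_\chi a_\chi+(1+\eta)^2(W+2V)+D .$$
The first coefficient is at most $1+7\eta$. Taking $L^2$ norms finishes the proof, because $y'$ has the law of $y$. $\square$

### 3.2. Regularized minimization problem

Let $\psi$ be proper, convex and lower semicontinuous on $\mathbb R^d$. Suppose that
$$\min_g\ \tfrac12\|Lg-y\|^2+\chi\psi(g) \tag{3.6}$$
has a solution $g_\chi(y)$ for all $y$ and all $\chi>0$.

**Theorem 3.2.** *Under (1.1), the bound of Theorem 3.1 holds for the fitted vectors $J_\chi y=Lg_\chi(y)$, where $J_0y$ is their limit as $\chi\downarrow0$.*

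*Proof.* The optimality condition of (3.6) is (3.1) with $P=\partial\psi$. $\square$

This covers the Lasso with an arbitrary design matrix, total variation regularization and nuclear norm regularization. No sparsity, source condition or restricted eigenvalue condition is needed. The error is measured in the data space, so for $L=I$ it is the reconstruction error itself.

## 4. Sharpness of the estimates

In this section the noise is white. By scaling, we take $\sigma=1$ in the proofs. The lower bounds apply to all estimators, not only to selection rules. They compare with the best fixed choice, which is an easier benchmark than the best choice in hindsight.

Let $Q(t)=\mathbb P(\mathcal N(0,1)>t)$ and $H=-Q'/Q$. Log-concavity of $Q$ and the usual bound on Mills' ratio give
$$Q(t+x)\le Q(t)e^{-H(t)x}\quad(t,x\in\mathbb R),\qquad H(t)\le t+1/t\quad(t>0). \tag{4.1}$$

**Lemma 4.1.** *Let $\sigma=1$. If $k$ coordinates of $s$ are independent and uniform on $\{-b,b\}$ and the others are fixed, then every estimator has average mean square error at least $kb^2Q(b)$.*

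*Proof.* The best test for the sign of such a coordinate $s_i$ is the sign of $y_i$, and it errs with probability $Q(b)$. An estimate that does not have the correct sign has squared error at least $b^2$. $\square$

The first result shows that the order $\Lambda\sigma^2\log M$ is optimal, however large a leading factor is allowed.

**Theorem 4.1.** *For every $A\ge1$ there is $c_A>0$ with the following property. For all $\Lambda\ge1$ and $M\ge2$, there are a dimension $N$ and $\Lambda$-Lipschitz mappings $T_1,\dots,T_M$ such that every estimator $\hat s$ satisfies, for some $s$,*
$$\mathbb E\|\hat s-s\|^2\ge A\min_j\mathbb E\|T_jy-s\|^2+c_A\Lambda\sigma^2\log M .$$

*Proof.* We use Lipschitz decoders for a single parity check, in the spirit of the polytope decoding of [24]. Put $b=\sqrt\Lambda$. Let $\mathcal C_0$ and $\mathcal C_1$ be the convex hulls of the points of $\{-b,b\}^n$ with an even and an odd number of negative coordinates, respectively. Define
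$$F_i(y)=P_{\mathcal C_i}(\Lambda y),\qquad i=0,1,$$
where $P_{\mathcal C}$ is the metric projection. These mappings are $\Lambda$-Lipschitz. With $\mu=nQ(b)$, we claim that
$$\mathbb E\|F_i(y)-s\|^2\le16e^3\Lambda\mu^{3/2}\quad\text{for every vertex $s$ of }\mathcal C_i. \tag{4.2}$$

By changing signs of coordinates, we may assume that $i=0$ and $s=b\mathbf 1$. Put $\zeta_l=y_l-1/b$. These variables are independent with law $\mathcal N(t,1)$, where $t=b-1/b$. We have $F_0(y)=b(\mathbf 1-2x)$, where $x$ is the projection of $w=-b\zeta/2$ onto the convex hull of the indicator vectors $\mathbf 1_E$ of the sets $E$ of even size.

Write $x$ as a convex combination of such vectors with positive weights. Every set $E$ that occurs maximizes $\langle w-x,\mathbf 1_E\rangle$ among the sets of even size. Removing two distinct elements $l,l'$ from $E$ therefore shows that
$$w_l+w_{l'}\ge x_l+x_{l'}>0,$$
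so $\zeta_l+\zeta_{l'}<0$. Thus all elements of $E$, except at most one, belong to
$$\mathcal G=\{l:\ \zeta_l<0\ \text{ and }\ \zeta_{l'}<-\zeta_l\text{ for some }l'\ne l\}.$$
Since $|E|$ is even, $|E|\le2|\mathcal G|$. By convexity $\|x\|^2\le2|\mathcal G|$, and so
$$\|F_0(y)-s\|^2\le8\Lambda|\mathcal G| .$$

Put $X=-\zeta_1$ and $\nu=nQ(t)$. Given $X$, the probability that $\zeta_{l'}<X$ for some $l'\neq1$ is, by (4.1), at most
$$\min\{1,\nu e^{H(t)X}\}\le\sqrt\nu\,e^{H(t)X/2}.$$
Also $\mathbb P(X>r)\le Q(t)e^{-H(t)r}$, which gives $\mathbb E[\mathbf 1_{\{X>0\}}e^{H(t)X/2}]\le2Q(t)$. Hence $\mathbb E|\mathcal G|\le2\nu^{3/2}$. Finally, $\nu\le\mu e^{H(b)/b}\le e^2\mu$ by (4.1). This proves (4.2).

Let $k=\lfloor\log_2M\rfloor$ and $\mu_A=(32e^3A)^{-2}$. Suppose first that $Q(b)\le\mu_A$, and choose $n$ so that $\mu_A/2\le\mu\le\mu_A$. On $\mathbb R^{kn}$, take the $2^k$ mappings that apply either $F_0$ or $F_1$ to each of $k$ blocks, with repetitions if $2^k<M$. For every $s\in\{-b,b\}^{kn}$, (4.2) gives
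$$A\min_j\mathbb E\|T_jy-s\|^2\le k\Lambda\mu/2 .$$
By Lemma 4.1, every estimator has mean square error at least $k\Lambda\mu$ at one such $s$. The difference is at least $k\Lambda\mu_A/4$.

If $Q(b)>\mu_A$, then $\Lambda$ is bounded in terms of $A$. In this case take the constant mappings whose values are the points of $\{-1,1\}^k$. For each such signal, one mapping has error zero, while Lemma 4.1 gives the lower bound $kQ(1)$. Since $k\ge\frac12\log M$, the theorem follows in both cases. $\square$

**Remark 4.1.** Letting $\Lambda\to\infty$ shows that no dimension-free bound of this kind holds for arbitrary continuous mappings, even when $M=2$.

For affine nonexpansive mappings, the leading factor can be taken equal to one [11]. This fails already for two proximal mappings.

**Theorem 4.2.** *For every $C>0$, there are a dimension $N$ and proximal mappings $T_1,T_2$ of convex functions such that every estimator $\hat s$ satisfies, for some $s$,*
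$$\mathbb E\|\hat s-s\|^2>\min_{j=1,2}\mathbb E\|T_jy-s\|^2+C\sigma^2 .$$

*Proof.* We use a sparse mixture of the kind familiar from detection theory [25]. Fix $a\ge1$ and put $p=N^{-1/2}e^{-a^2/2}$. Let $\pi$ be the prior under which the coordinates of $s$ are independent and equal $a$ with probability $p$, and $0$ otherwise. Write $\mathbb E_\pi$ for expectation under this prior and $\mathbb E_0$ for expectation when $s=0$. Define
$$\ell(t)=e^{at-a^2/2},\qquad w=1-p+p\ell,\qquad m=ap\ell/w .$$
Then $\mathbb E_0\ell(y_1)^2=e^{a^2}$, and the posterior mean of $s$ is $\mathbf m=(m(y_i))_{i\le N}$.

Since $0\le m'\le am$, the function $h=\min\{m,1/a\}$ is nondecreasing and nonexpansive. It is therefore a proximal mapping on $\mathbb R$ [23]. Take $T_1=0$ and $T_2y=(h(y_i))_{i\le N}$.

Let $N\to\infty$ with $a$ fixed. Since $m\to0$ pointwise, dominated convergence gives
$$\mathbb E_\pi\|T_2y-\mathbf m\|^2\le\frac{a^2e^{-a^2}}{1-p}\,\mathbb E_0\big[\ell(y_1)^2\mathbf 1_{\{m(y_1)>1/a\}}\big]\to0. \tag{4.3}$$
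When $s=0$, we have $\ell^2/w^2\to\ell^2$ in $L^1$. The law of large numbers then yields
$$\|\mathbf m\|^2=\frac{a^2e^{-a^2}}N\sum_i\frac{\ell(y_i)^2}{w(y_i)^2}\to a^2\quad\text{in probability}. \tag{4.4}$$
The likelihood ratio $Z=\prod_iw(y_i)$ satisfies $\mathbb E_0Z=1$ and $\mathbb E_0Z^2\le(1+p^2e^{a^2})^N\le e$. By the Paley–Zygmund inequality, $\mathbb P_0(Z\ge1/2)\ge1/(4e)$.

Let $\Delta$ be the supremum over $s$ of $\mathbb E\|\hat s-s\|^2-\min_j\mathbb E\|T_jy-s\|^2$. Taking $s=0$ gives $\Delta\ge\mathbb E_0\|\hat s\|^2$. Averaging over $\pi$ and comparing with $T_2$ gives
$$\Delta\ge\mathbb E_\pi\|\hat s-\mathbf m\|^2-\mathbb E_\pi\|T_2y-\mathbf m\|^2 .$$
Adding these inequalities and using (4.3) and (4.4), we obtain
$$2\Delta+o(1)\ge\mathbb E_0\big[\|\hat s\|^2+Z\|\hat s-\mathbf m\|^2\big]\ge\mathbb E_0\Big[\frac Z{1+Z}\|\mathbf m\|^2\Big]\ge\frac{a^2}{12e}-o(1).$$
The error terms do not depend on $\hat s$. It remains to choose $a^2>24eC$ and then $N$ large. $\square$

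Finally, the logarithm of the dimension in Section 3 cannot be removed.

**Theorem 4.3.** *There is $c>0$ such that, for all large $N$, some convex function $\psi:\mathbb R^N\to\mathbb R$ has the following property. For every estimator $\hat s$, there is a signal $s$ with*
$$\inf_{\chi>0}\mathbb E\|\operatorname{prox}_{\chi\psi}y-s\|^2\le3\sigma^2\qquad\text{and}\qquad\mathbb E\|\hat s-s\|^2\ge c\,\sigma^2\log N .$$

*Proof.* Let $k=\lfloor\frac14\log_2N\rfloor$ and $M=2^k$, and list $\{-1,1\}^k$ as $c_1,\dots,c_M$. In $\mathbb R^k\times\mathbb R^{N-k}$, put $s_j=(c_j,0)$, $\beta_j=1-j/M$ and
$$\mathcal C_j=\operatorname{conv}\{(c_i,w):\ i\ge j,\ \|w\|\le\beta_i\}.$$
These sets decrease with $j$, and $s_j\in\mathcal C_j$.

Let $y=s_j+(\varepsilon',\varepsilon'')$, and consider the event $\|\varepsilon''\|\ge1+2M\sqrt k\,\|\varepsilon'\|$. On this event, the point $x=(c_j,\beta_j\varepsilon''/\|\varepsilon''\|)$ satisfies
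$$\langle y-x,(c_i,w)-x\rangle\le\langle\varepsilon',c_i-c_j\rangle-(\|\varepsilon''\|-\beta_j)\frac{i-j}M\le0$$
for every generator $(c_i,w)$ of $\mathcal C_j$. Hence $P_{\mathcal C_j}y=x$, and the error is at most one. Outside the event, the error is at most $\|\varepsilon\|$. Since $M\le N^{1/4}$, Lemma 1.1 shows that the event fails with probability $o(N^{-2})$. By the Cauchy–Schwarz inequality, $\mathbb E\|P_{\mathcal C_j}y-s_j\|^2\le2$ for large $N$.

For $t>1$, let $\psi=\sum_it^{-2i}\operatorname{dist}(\cdot,\mathcal C_i)$ and $\chi_j=t^{2j+1}$. The terms of $\chi_j\psi$ with $i\le j$ vanish on $\mathcal C_j$, and their sum dominates $t\operatorname{dist}(\cdot,\mathcal C_j)$. The proximal mapping of this sum thus agrees with $P_{\mathcal C_j}$ at points within distance $t$ of $\mathcal C_j$. The sum of the other terms is $(M/t)$-Lipschitz, so it moves the proximal point by at most $M/t$.

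It follows that $\operatorname{prox}_{\chi_j\psi}y\to P_{\mathcal C_j}y$ as $t\to\infty$, with error bounded by $\|\varepsilon\|+M$. By dominated convergence, the first inequality holds at all the $s_j$ once $t$ is large. By Lemma 4.1, every estimator has mean square error at least $kQ(1)$ at one of them. $\square$

## 5. Application to signal processing

We return to the experiment of [4]. Let $F:\mathbb R^N\to\mathbb R^N$ be a nonexpansive filter, which may be nonlinear. A moving average with periodic or zero boundary values is an example. For $\lambda\in(0,1)$, put
$$S_yx=\lambda y+(1-\lambda)F(x).$$
The equation $x=S_yx$ is also the fixed point equation of regularization by denoising [26]. Let $\phi$ be a contraction that does not depend on $y$.

Call a scheme *convex* if each iterate is obtained from $y$ by finitely many applications of $S_y$, of $\phi$, and of convex combinations with prescribed coefficients. This class contains the Picard, Mann and viscosity iterations, as well as the Thakur, M and D iterations compared in [4].

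The inertial scheme used for denoising in [4] starts from $g_0=g_1=y$ and reads
$$\begin{aligned}
c_n&=g_n+\min\{\delta,\,k_n/\|g_n-g_{n-1}\|\}\,(g_n-g_{n-1}),\\
d_n&=(1-\eta_n)c_n+\eta_nS_yc_n,\\
e_n&=S_y\big((1-\omega_n)d_n+\omega_nS_yd_n\big),\\
f_n&=S_y\big((1-\beta_n)S_yd_n+\beta_nS_ye_n\big),\\
g_{n+1}&=\kappa_n\phi(g_n)+(1-\kappa_n)S_yf_n .
\end{aligned}\tag{5.1}$$
Here $\delta\ge0$, $k_n>0$ and $\eta_n,\omega_n,\beta_n,\kappa_n\in[0,1]$ are prescribed, and $c_n=g_n$ if $g_n=g_{n-1}$.

**Theorem 5.1.** *Every iterate of a convex scheme is a nonexpansive function of $y$. If $(1-\lambda)^3(1+2\delta)<1$, then every iterate $g_n$ of (5.1) is a $\Lambda$-Lipschitz function of $y$, where*
$$\Lambda=\frac{1-(1-\lambda)^3}{1-(1-\lambda)^3(1+2\delta)} .$$
*Consequently, under (1.1), the bounds (2.2) and (2.3) hold for any prescribed list of $M$ iterates of such schemes, with $\Lambda$ the largest of the corresponding constants. The schemes may use different filters and parameters.*

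*Proof.* Suppose that $y\mapsto x(y)$ is $(1+E)$-Lipschitz, where $E\ge0$. Then $y\mapsto S_yx(y)$ is $(1+(1-\lambda)E)$-Lipschitz. Convex combinations and $\phi$ preserve a common Lipschitz bound. Taking $E=0$ proves the first assertion.

For (5.1), note that $g_0$ and $g_1$ are $\Lambda$-Lipschitz because $\Lambda\ge1$. Assume that $g_{n-1}$ and $g_n$ are $\Lambda$-Lipschitz. The inertial term is the projection of $\delta(g_n-g_{n-1})$ onto the ball of radius $k_n$ about the origin. Hence $c_n$ is $(1+E)$-Lipschitz with $1+E=(1+2\delta)\Lambda$, and so are $d_n$ and $e_n$. Three further applications of $S_y$ show that $S_yf_n$ has Lipschitz constant at most
$$1+(1-\lambda)^3E=\Lambda .$$
Thus $g_{n+1}$ is $\Lambda$-Lipschitz. The last assertion follows from Theorem 2.1. $\square$

In particular, suppose that $p$ convex schemes are run for $n$ steps each. Algorithm 4 chooses both the scheme and the stopping index without access to $s$. For fixed $\eta$, the additive term in its root mean square error is $O(\sigma\sqrt{\log(epn)})$, whatever the length of the signal. The schemes need not converge, and their errors need not be monotone.

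## 6. Conclusions and future directions

For Gaussian noise with known covariance, we determined the order of the dimension-free price of choosing among $M$ nonlinear $\Lambda$-Lipschitz reconstructions of one observation. For every fixed leading factor greater than one, this price in mean square error is $\Lambda\sigma^2\log M$, and a short viscosity iteration attains it. With leading factor one, no dimension-free price exists. For the whole path of resolvents of a maximal monotone operator on $\mathbb R^N$, the corresponding price has order $\sigma^2\log N$.

We have not optimized the numerical constants, and the bounds are not meant to resolve differences as small as those in Table 1 of [4]. We also do not know whether the factor $1/\eta$ in (2.3) is optimal. Theorem 4.2 shows only that it cannot be replaced by a bounded function of $\eta$. Unknown covariance and non-Gaussian noise are not covered by our results.
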